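# How much can geometry filter? Saturation of multi-color matching on independent Poisson point clouds

Claude

*Autonomous unpublished manuscript*

**Geometry-informed colocalization counts the largest number of disjoint particle arrangements of a prescribed shape. We ask how far additional colors and richer shapes can suppress arrangements that arise by chance. The channels are independent homogeneous Poisson processes of equal density, and the shape is any finite connected graph on at least two colors, with maximum degree Δ. In the plane, the density at which a fraction 1 − η ≥ 1/2 of the particles in a large image is assembled into complete arrangements is of order log(2Δ) + (log(1/η))^{3/2}, in units of the colocalization distance. In higher dimensions the exponent 3/2 becomes 1. The upper and lower bounds agree up to factors that depend only on the dimension, and hence not on the number of colors. In an image of fixed size, at densities above a constant multiple of log(2Δ), halving the chance count requires a number of colors exponential in the number of particles per channel. For chains, we identify a critical density below which the chance count decays exponentially with chain length, and above which it stays bounded away from zero.**

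Object-based colocalization infers molecular complexes from the proximity of particles recorded in different color channels. MultiMatch, introduced by Naas et al. [1], uses the prior knowledge that a complex is a chain with one particle of each color. Its default Mode I computes the maximal number of disjoint chains whose links are no longer than a threshold. Its Mode II joins separately computed pair matchings. The authors note that dense images are difficult, and they point to more colors, tree-like arrangements and further constraints as directions for development.

One might expect these extensions to remove the difficulty, since every further color is another test that a chance arrangement must pass. At low density this is correct. We determine, up to constant factors and for every connected geometry, the density at which it fails.

For two point clouds the natural scale comes from bottleneck matching. Leighton and Shor [2] showed that matching $N$ uniform points in the unit square to a grid requires a longest edge of order $N^{-1/2}(\log N)^{3/4}$. Shor and Yukich [3] treated higher dimensions. Work on invariant matchings [4], recent refinements of the bottleneck problem [5] and results on thresholded matchings [6] also concern two marginals. With $k$ colors, one can match every channel to a common grid. This requires a density of order at least $\log k$, since otherwise some channel has a hole near a typical grid point.

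A bound that is uniform in $k$ needs arrangements that bend around such holes. Lipschitz percolation [7,8] constructs one such object, a surface over a lattice that avoids independent defects. Holroyd and Martin [9] study stacks of these surfaces. We adapt the path-counting idea of these papers to an arbitrary graph of colors and to defects that come in clumps. We combine it with a row-wise exponential tail bound for grid matching, which we derive from the theorems of refs. 2,3. The resulting packing has a loss of the same exponential order as for two colors. To our knowledge, no such bound uniform in the number of colors was previously available.

## Results

### Chance arrangements in independent channels

We describe the geometry by a finite connected graph $H$ with $k\ge2$ vertices, the colors, and maximum degree $\Delta$. An arrangement contains one particle of each color, and particles of adjacent colors must lie within the colocalization distance. We take this distance as the unit of length.

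The channels are independent Poisson processes of intensity $\rho$ in a cube of side $\ell$ in dimension $d\ge2$. Each contains $n=\rho\ell^d$ particles on average, and there are no true complexes. Let $W_H$ be the maximal number of disjoint arrangements, and let

$$\theta_H(\rho)=\lim_{\ell\to\infty}\mathbb E W_H/n .$$

When $H$ is a path, $W_H$ is the number of full chains reported by Mode I, and we write $\theta_k$ for $\theta_H$.

Throughout, $\omega_d$ is the volume of the unit ball, and

$$\gamma=2/3\quad(d=2),\qquad \gamma=1\quad(d\ge3).$$

The letters $c,C$ denote positive constants that depend only on $d$.

### Saturation density of an arbitrary geometry

Counting arrangements along a spanning tree gives $\theta_H(\rho)\le(\omega_d\rho)^{k-1}$. Additional colors are therefore an efficient filter when $\omega_d\rho<1$. In contrast, for every $H$ and every $\rho\ge C\log(2\Delta)$,

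$$\exp(-C\rho^\gamma)\;\le\;1-\theta_H(\rho)\;\le\;\exp(-c\rho^\gamma). \tag{1}$$

The condition on $\rho$ has the right order. For $0<\eta\le1/2$, the saturation density $\rho_H(\eta)=\inf\{\rho:\theta_H(\rho)\ge1-\eta\}$ satisfies

$$\rho_H(\eta)\asymp\log(2\Delta)+\big(\log(1/\eta)\big)^{1/\gamma}, \tag{2}$$

with constants depending only on $d$ (Theorem 4, "Methods" section).

Chains, rings, binary trees and three-regular expanders of any size thus saturate within a constant factor of the density at which pairs do. Constraining all pairwise distances adds only a term of order $\log k$.

### Images of fixed size

The effect also occurs without a large-image limit. For all $H$, all $\rho>0$ and all $\ell\ge1$,

$$\frac{\mathbb EW_H}{n}\ge1-C\left(\frac{\log(2\Delta)}{\rho}+\frac1{\sqrt\rho}+\sqrt{\frac{\log(2k)}{n}}\right). \tag{3}$$

For $\rho\ge C\log(2\Delta)$, bringing the expected chance count below $n/2$ therefore takes more than $e^{cn}$ colors. This order is correct, because with many more than $e^n$ colors some channel is likely to be empty (Theorem 5).

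### A sharp transition for chains

Let $\rho_c$ be the critical intensity for the existence of an infinite chain through infinitely many independent channels. For $\rho<\rho_c$, the fraction $\theta_k(\rho)$ decays exponentially in $k$. For $\rho>\rho_c$, it is bounded away from zero uniformly in $k$ (Theorem 6). We deduce this from known results on oriented percolation [10] and the sprinkling argument of Aizenman et al. [11].

The chance count of Mode II decays exponentially in $k$ at every density. Above $\rho_c$, the two modes therefore give qualitatively different answers for long chains.

### Finer priors and true complexes

Suppose a prior prescribes reference positions $z_v$ and accepts at least all tuples with $|(x_u-z_u)-(x_v-z_v)|\le1$ on the edges of $H$. Translating channel $v$ by $-z_v$ shows that its limiting chance fraction is at least $\theta_H(\rho)$. The lower bounds on $\theta_H$ thus cover constraints on lengths and angles, with their tolerance as the unit of length.

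They also apply when true complexes are present. The maximal count is at least the number of admissible true complexes plus the count obtained from the independent background alone.

## Discussion

Equation (2) limits what geometry can achieve within maximal-count colocalization. At a fixed tolerance, the only feature of the graph that changes the order of the saturation density is its maximum degree, and the dependence is logarithmic. Passing from chains to trees of bounded degree changes that density by at most a constant factor.

The packings behind (1) and (3) are built from bipartite matchings and a greedy sweep, so they can be found in polynomial time. A fractional transport relaxation of the counting problem can only increase the count.

*Limitations:* The results concern the maximal number of admissible arrangements. They do not exclude estimators that correct for chance, for example through correlation statistics. We assume a homogeneous Poisson background and have not optimized the constants. We do not determine the value of $\rho_c$ or the behavior at $\rho_c$. The three-color simulations in the main text of ref. 1 have $\pi\rho\le0.13$ at the threshold of five pixels. They lie well below the transition, and our results are consistent with the accuracy reported there.

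## Methods

### Optimal matchings for a graph of colors

**Definition 1.** Let $H=(V,E)$, and let $X_v\subset\mathbb R^d$, $v\in V$, be finite sets. An *$H$-arrangement* is a tuple $(x_v)_{v\in V}$ with $x_v\in X_v$ and $|x_u-x_v|\le1$ for all $uv\in E$. The number $W_H$ is the maximal size of a family of $H$-arrangements that uses no particle twice.

For a path this is the optimal chain matching of ref. 1, Definition 2. We write $X(U)$ for the number of points of $X$ in $U$.

The count $W_H$ is superadditive over disjoint regions. Filling a large cube with copies of a smaller one shows that the limit $\theta_H$ exists and equals $\sup_\ell\mathbb EW_H/n$. By scaling, intensity $\rho$ with threshold $\tau$ is equivalent to intensity $\rho\tau^d$ with threshold 1. In particular, $\theta_H$ is nondecreasing.

### Results used from the literature

**(A) Bottleneck matching** (refs. 2,3; see ref. 12, Theorem 1.1, and ref. 13, Chapter 4). Let $R_N$ be the $\infty$-Wasserstein distance between Lebesgue measure on $[0,1]^d$ and the empirical measure of $N$ independent uniform points. Put $a_N=N^{-1/d}(\log N)^{1/(d\gamma)}$. There are constants $c_0,C_0>0$ such that, for large $N$,

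$$\mathbb P(R_N>C_0a_N)\le C_0/N,\qquad\text{and, for } d=2,\qquad \mathbb ER_N\ge c_0a_N .$$

Since $R_N$ is bounded and $1/N=o(a_N)$, for $d=2$ and large $N$ these imply

$$\mathbb P(R_N\ge c_0a_N/2)\ge c_0/(4C_0). \tag{4}$$

**(B) Poisson concentration** (ref. 14; see ref. 15, Section 1.2). Let $F$ be a functional of a Poisson process $X$ with intensity measure $\mu$, and put $D_xF=F(X+\delta_x)-F(X)$. If $D_xF\le0$ and $\int(D_xF)^2\,d\mu\le\sigma^2$ always hold, then $\operatorname{Var}F\le\sigma^2$ and

$$\mathbb P(F\ge\mathbb EF+y)\le e^{-y^2/(2\sigma^2)}\qquad(y>0).$$

**(C) Oriented percolation** (ref. 10, Eq. (20) and Theorem 4.3, building on work of Menshikov, Aizenman–Barsky, Bezuidenhout–Grimmett and Bezuidenhout–Gray). Let the sites of $\mathbb Z^d\times\mathbb Z$ be open independently with probability $p$. Allow steps in a finite subset of $\mathbb Z^d\times\{1\}$ that generates $\mathbb Z^{d+1}$. Call a path open if all its sites after the first are open, and let $p_c$ be the critical probability for an infinite open path.

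- If $p<p_c$, the probability of an open path of length $j$ from the origin decays exponentially in $j$.
- If $p>p_c$, there is $\varepsilon>0$ such that, for every finite $A\subset\mathbb Z^d\times\{0\}$, the probability that no infinite open path starts in $A$ is at most $e^{-\varepsilon|A|}$.

Statement (C) is used only in Theorem 6.

### Stacking arrangements along a track

**Definition 2.** A *track* is a list of $M=Bb$ sites, divided into $B$ consecutive *segments* of $b$ sites. For each color, each site is open or closed. A *$K$-section* is a map $f:V\to\{1,\dots,M\}$ such that $f(v)$ is open for color $v$ and $|f(u)-f(v)|\le K$ for all $uv\in E$.

**Proposition 1.** Let $1\le K\le b$ be an integer, and let $s>0$ satisfy $e^{sK}\ge64\Delta$. Suppose color $v$ has at most $D_{v,i}$ closed sites in segment $i$, where the $D_{v,i}$ are independent nonnegative integer random variables with $\mathbb Ee^{sD_{v,i}}\le2$. Then there are at least $M-Y$ $K$-sections $f_1<f_2<\cdots$, strictly ordered at every vertex, where $Y\ge0$ satisfies

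$$\mathbb Ee^{sY}\le2k\,4^B,\qquad\text{and hence}\qquad\mathbb EY\le\frac{B\log4+\log(2k)}{s}. \tag{5}$$

**Proof.** *Step 1: a greedy sweep.* Extend the track by open sites $M+1,M+2,\dots$. Give each color a pointer $p(v)$, initially 0. In round $g=1,\dots,M$, do the following.

1. Advance every pointer by one.
2. While some pointer $p(v)$ is on a site closed for $v$, or has a neighbor $u$ with $p(u)>p(v)+K$, advance one such pointer $p(v)$ by one.

The second phase terminates, because no pointer passes the larger of $M+1$ and the highest position at the start of that phase. Let $f_g$ be the positions at the end of round $g$. These maps are strictly ordered, and $f_g$ is a $K$-section if all its values are at most $M$.

*Step 2: tracing the delays.* For each position $x$ visited by pointer $v$, let $g(v,x)$ be the round of arrival, with $g(v,0)=0$. Define the delay $y(v,x)=x-g(v,x)$. For $x\ge1$, give $(v,x)$ a parent according to one reason for the move to $x$.

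- If it was the first move of the round, the parent is $(v,x-1)$. This position was reached in the preceding round, so $y(v,x)=y(v,x-1)$.
- If the move was made in the second phase because $x-1$ is closed, the parent is $(v,x-1)$. This position was reached in the same round, so $y(v,x)=y(v,x-1)+1$.
- If the move was forced by a neighbor $u$, then $u$ had already reached $x+K$. The parent is $(u,x+K)$. Since $g(u,x+K)\le g(v,x)$, we have $y(v,x)\le y(u,x+K)-K$. Call this step a *switch*.

A parent is visited strictly before its child. The ancestors of $(v,x)$ therefore form a self-avoiding path that starts at some $(v_0,0)$. If this path has $J$ switches, then

$$y(v,x)\le\#\{\text{closed color–site pairs on the path}\}-KJ. \tag{6}$$

*Step 3: counting coarse paths.* Assign position 0 to segment 1 and all positions above $M$ to segment $B$. Along the path, record the color and the segment, omitting consecutive repetitions. Since $K\le b$, the record is a *skeleton*, by which we mean a finite sequence in $V\times\{1,\dots,B\}$ that starts in segment 1 and has steps of two kinds:

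- forward steps $(v,i)\to(v,i+1)$;
- switches from $(u,i)$ to $(v,i)$ or $(v,i-1)$, where $uv\in E$.

For a skeleton $\Gamma$ with $J$ switches, put

$$w(\Gamma)=\sum_{(v,i)\in\Gamma}D_{v,i}-KJ,$$

where each distinct pair is counted once. Let $Y=\sup_\Gamma w(\Gamma)\ge0$. By (6) and self-avoidance, every delay is at most $Y$. Thus $f_g(v)\le g+Y$, and all $f_g$ with $g\le M-Y$ are $K$-sections.

There are at most $k\binom{I+J}{J}(2\Delta)^J$ skeletons with $I$ forward steps and $J$ switches. Each has $I\le B-1+J$, so we may insert a factor $4^{B-1+J-I}\ge1$. By independence,

$$
\begin{aligned}
\mathbb Ee^{sY}&\le k\sum_{I,J\ge0}\binom{I+J}{J}(2\Delta)^J\,2^{1+I+J}e^{-sKJ}\,4^{B-1+J-I}\\
&=2k\,4^{B-1}\sum_{j\ge0}\Big(\tfrac12+16\Delta e^{-sK}\Big)^j\le2k\,4^B .
\end{aligned}
$$

Jensen's inequality gives the bound on $\mathbb EY$. ∎

The number of colors enters (5) only through the starting point of the skeleton. Its contribution does not grow with the length of the track.

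### Assigning particles to tracks

In this subsection and the next, a *cell* is a unit lattice cube and a *row* is a line of cells parallel to the first axis. For a union $U$ of cells in $[0,L)^d$, let $|U|$ be its volume and $h(U)$ the number of rows it meets. Let $\operatorname{per}(U)$ be the number of its boundary faces, including those on the boundary of $[0,L)^d$.

Every row that meets $U$ contributes at least two boundary faces. Every first coordinate occupied by $U$ contributes at least two faces normal to the second axis. Hence

$$2h(U)\le\operatorname{per}(U),\qquad |U|\le\tfrac12h(U)\operatorname{per}(U),\qquad |U|\le\tfrac12L\operatorname{per}(U). \tag{7}$$

**Definition 3.** Let $X$ be a Poisson process of integer intensity $q$ in the *block* $[0,L)^d$, where $L\ge3$ is an integer. Put $q$ sites in each of the $(L-2)^d$ *inner* cells, those not touching the boundary of the block. An *assignment* maps some of the sites injectively to points of $X$, each in the site's own cell or in a cell sharing a face with it. The *row defect* $Z$ is the least $m$ for which some assignment leaves at most $m$ sites unassigned in every row.

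**Proposition 2.** Let $s=1/(8d^2)$. There are $c_1,q_1>0$, depending only on $d$, such that $\mathbb Ee^{sZ}\le2$ whenever $q\ge q_1$ and $3\le L\le\exp(c_1q^\gamma)$.

**Proof.** *Step 1: Hall's condition.* Fix an integer $m\ge0$. Add $m$ dummy points for each row, available to all sites of that row. If $Z>m$, Hall's theorem gives a nonempty union $A$ of inner cells with

$$X(U)+m\,h(A)<q|A|,$$

where $U$ consists of $A$ and its face neighbors. Every boundary face of $U$ belongs to a cell of $U\setminus A$, so $|U|-|A|\ge\operatorname{per}(U)/(2d)$. Also $h(U)\le2d\,h(A)$. It follows that

$$q|U|-X(U)>\frac{q\operatorname{per}(U)+m\,h(U)}{2d}. \tag{8}$$

*Step 2: a median bound.* We claim that, with probability at least $2/3$,

$$q|U|-X(U)\le\frac{q\operatorname{per}(U)}{8d}\quad\text{for all unions } U \text{ of cells in the block}. \tag{9}$$

Let $N$ be the number of points in the block. By Chebyshev's inequality and (A), for large $q_1$ the events

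$$|N-qL^d|\le3\sqrt{qL^d}\qquad\text{and}\qquad R_N\le C_0a_N$$

hold together with probability at least $2/3$. Here $R_N$ refers to the points rescaled to the unit cube. On these events $q/2\le N/L^d\le2q$. Moreover, the uniform measure of density $N/L^d$ can be transported to $X$ over distances at most

$$r=C_0La_N\le C\left(\frac{\log(2qL^d)}{q^\gamma}\right)^{1/(d\gamma)}.$$

Choose $c_1$ small and $q_1$ large enough that $r\le3^{-d}/(32d)$.

Mass in $U$ at distance more than $r$ from its boundary stays in $U$. The rest of $U$ has volume at most $3^dr\operatorname{per}(U)$. Using (7) and $d\ge2$, we obtain

$$q|U|-X(U)\le3\sqrt q\,L^{-d/2}|U|+2q\,3^dr\operatorname{per}(U)\le\Big(\tfrac32\sqrt q+\frac q{16d}\Big)\operatorname{per}(U).$$

This proves (9) once $\sqrt q\ge24d$.

*Step 3: concentration at fixed perimeter and height.* For each pair $(P,h)$ attained by a nonempty set, let

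$$F_{P,h}=\max\{q|U|-X(U):\operatorname{per}(U)=P,\ h(U)=h\}.$$

If $U^*$ is a maximizer, then $-\mathbf 1_{U^*}(x)\le D_xF_{P,h}\le0$. By (7), statement (B) applies with $\sigma^2=qhP/2\le qP^2/4$. A mean and a median differ by at most one standard deviation, so (9) gives

$$\mathbb EF_{P,h}\le\frac{qP}{8d}+\frac{\sqrt q\,P}{2}\le\frac{qP}{4d}.$$

By (B) and $P\ge2h$,

$$\mathbb P\Big(F_{P,h}>\frac{qP+mh}{2d}\Big)\le\exp\Big(-\frac{(qP+2mh)^2}{16d^2\,qhP}\Big)\le e^{-s(q+2m)} .$$

There are at most $2dL^{2d}$ pairs $(P,h)$. By (8), $\mathbb P(Z>m)\le2dL^{2d}e^{-s(q+2m)}$, and therefore

$$\mathbb Ee^{sZ}\le1+\sum_{m\ge0}e^{s(m+1)}\mathbb P(Z>m)\le1+CL^{2d}e^{-sq}.$$

Since $\gamma\le1$, this is at most 2 if $c_1\le s/(4d)$ and $q_1$ is large. ∎

### Unmatched particles in the plane

The next statement converts the Leighton–Shor lower bound into a density of unmatched particles. It requires an obstruction that cannot be removed by using particles outside the block.

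**Proposition 3.** For $d=2$ and $\rho\ge1$, we have $1-\theta_2(\rho)\ge\exp(-C\rho^{2/3})$.

**Proof.** By monotonicity we may assume $\rho\ge5$. Let $X,X'$ be the two channels, extended to the whole plane. Let $L$ be the least multiple of 320 above $\exp(C_1\rho^{2/3})$, where $C_1$ is a large constant. Put $Q=[0,L)^2$, $N=X(Q)$ and $\rho'=N/L^2$.

With probability at least $1-1/\rho$ we have $|N-\rho L^2|\le\rho L$. In that case $\rho/2\le\rho'\le2\rho$ and $La_N\ge(\log L)^{3/4}/\sqrt{2\rho}$. By (4), for large $C_1$ the event

$$|N-\rho L^2|\le\rho L\quad\text{and}\quad LR_N>960 \tag{10}$$

has probability at least $c$.

*Step 1: a set of large discrepancy.* We show that on (10) some union $U$ of cells in $Q$ satisfies

$$\big|X(U)-\rho|U|\big|>7\rho\operatorname{per}(U). \tag{11}$$

Suppose not, and put $\nu(U)=X(U)-\rho'|U|$. By (7), $|\nu(U)|\le8\rho\operatorname{per}(U)$ for all $U$.

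Let $P_0(U)$ count the faces between $U$ and $Q\setminus U$. One of these two sets has perimeter at most $5P_0(U)$. To see this, suppose first that one of them contains no full row or column. Every row or column meeting it then contributes at least one face to $P_0(U)$ and at most two faces on $\partial Q$. Otherwise both sets contain full lines, which must be parallel. Every perpendicular line then contributes to $P_0(U)$, so $P_0(U)\ge L$, while $\partial Q$ has $4L$ faces.

Since $\nu(Q)=0$, it follows that $|\nu(U)|\le40\rho P_0(U)$.

Divide $Q$ into squares of side 320. Let $U$ be a union of these squares, and obtain $U'$ by adding the squares of $Q$ that share a side with $U$. Then $|U'\setminus U|\ge80P_0(U)$, so

$$X(U)\le\rho'|U|+40\rho P_0(U)\le\rho'|U'|.$$

By the weighted form of Hall's theorem, the points of $X$ in $Q$ can be transported to the uniform measure of density $\rho'$, with mass moving only within a square or to an adjacent one. Hence $LR_N\le320\sqrt5$, contradicting (10).

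*Step 2: an obstruction for the second channel.* Choose $U$ satisfying (11) as a function of $X$. Let $U^+$ consist of $U$ and all cells of the plane that touch it. Let $U^-$ consist of the cells of $U$ whose eight neighbors all lie in $U$. Every cell of $U^+\setminus U^-$ touches a boundary face of $U$, so $|U^+\setminus U^-|\le6\operatorname{per}(U)$. Thus

$$X(U)>\rho|U^+|+\rho\operatorname{per}(U)\qquad\text{or}\qquad X(U)<\rho|U^-|-\rho\operatorname{per}(U).$$

By (7), $|U^+|\le9|U|\le\frac94\operatorname{per}(U)^2$. Conditionally on $X$, Chebyshev's inequality therefore gives $X'(U^+)<X(U)$ in the first case, and $X'(U^-)>X(U)$ in the second, with probability at least $1-9/(4\rho)>1/2$.

All possible partners of a point in $U$ lie in $U^+$, and all possible partners of a point in $U^-$ lie in $U$. So, with probability at least $c$, every matching leaves a point of $Q$ unmatched. Tiling a large image by copies of $Q$ gives $2\rho L^2(1-\theta_2(\rho))\ge c$, which proves the claim. ∎

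### Determining the saturation density

**Theorem 4.** Let $d\ge2$. There are $c,C>0$, depending only on $d$, such that the following hold for every finite connected graph $H$ with at least two vertices and maximum degree $\Delta$.

*Part 1:* If $\rho\ge C\log(2\Delta)$, then $\theta_H(\rho)\ge1-\exp(-c\rho^\gamma)$.

*Part 2:* For all $\rho>0$, we have $\theta_H(\rho)\le(1-e^{-\omega_d\rho})^\Delta$. For $\rho\ge1$, we have $\theta_H(\rho)\le1-\exp(-C\rho^\gamma)$.

*Part 3:* For $0<\eta\le1/2$,

$$c\le\frac{\rho_H(\eta)}{\log(2\Delta)+(\log(1/\eta))^{1/\gamma}}\le C.$$

**Proof.** *Part 1:* Take $s,c_1,q_1$ from Proposition 2, and put

$$q=\lfloor\rho(6\sqrt d)^{-d}\rfloor,\qquad a=(q/\rho)^{1/d},\qquad L=\lfloor\exp(c_1q^\gamma)\rfloor .$$

For large $C$ we have $q\ge q_1$, $L\ge3$ and $e^{sq}\ge64\Delta$. Use cells of side $a$, so that each holds $q$ particles per color on average. Consider an image of side $BLa$, divided into $B^d$ blocks.

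For each color and block, choose an assignment attaining the row defect. Declare a site closed for that color if it is unassigned.

Every row of the image that contains inner cells defines a track, with its sites listed from left to right. There are $(B(L-2))^{d-1}$ tracks. Each has $B$ segments of $b=q(L-2)$ sites, one for each block it crosses. Along one track, the row defects belong to distinct color–block pairs and are independent. By Proposition 2, Proposition 1 applies with $K=q$.

Two sites at most $q$ apart on a track lie in the same or in consecutive inner cells. These cells are at most three cells apart, even across a block boundary. The assigned particles then differ by at most $6a$ in each coordinate, so their distance is at most $6a\sqrt d\le1$. Every section thus gives an $H$-arrangement. All these arrangements, over all tracks, are disjoint because the assignments are injective.

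Summing (5) over the tracks, which requires no independence between them, gives

$$\frac{\mathbb EW_H}{n}\ge\Big(1-\frac2L\Big)^d\left(1-\frac{\log4+B^{-1}\log(2k)}{sq(L-2)}\right).$$

Let $B\to\infty$. Since $sq\ge3\log4$ and $3(L-2)\ge L$, we obtain $\theta_H(\rho)\ge1-(2d+1)/L$. For large $C$ this is at least $1-\exp(-c\rho^\gamma)$.

*Part 2:* Fix a color of degree $\Delta$. A particle of this color can be used only if each of the $\Delta$ adjacent channels has a particle within distance 1. Independence gives the first bound, which implies the second for $d\ge3$. For $d=2$, restricting arrangements to one edge gives $\theta_H\le\theta_2$, and Proposition 3 applies.

*Part 3:* The upper bound follows from Part 1. Conversely, suppose $\theta_H(\rho)\ge1-\eta\ge1/2$. The first bound of Part 2 gives $\Delta e^{-\omega_d\rho}\le\log2$, and hence $\omega_d\rho\ge\frac12\log(2\Delta)$. In particular, $\rho\ge c$. The second bound and monotonicity give $\log(1/\eta)\le C\max(\rho,1)^\gamma$. Together these yield the lower bound. ∎

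### A bound for images of fixed size

**Theorem 5.** Let $H$ be as in Theorem 4, with $k$ vertices, and let $\rho>0$ and $\ell\ge1$.

*Part 1:* Inequality (3) holds. In particular, $\mathbb EW_H\ge n/2$ if $\rho\ge C\log(2\Delta)$ and $k\le e^{cn}$.

*Part 2:* $\mathbb EW_H\le n(1-e^{-n})^{k-1}$.

**Proof.** *Part 1:* Divide the image into $B$ cells of side $a=\ell/\lceil\ell\sqrt{d+3}\rceil$, and put $q=\rho a^d$. Then $q\ge c\rho$ and $n=Bq$. Order the cells along a snake path, so that consecutive cells share a face. The union of two consecutive cells has diameter at most 1. Set

$$s=\max\left\{\frac{4\log(64\Delta)}q,\ \frac1{\sqrt q},\ \sqrt{\frac{\log(2k)}n}\right\}.$$

It suffices to prove $\mathbb EW_H/n\ge1-4s$, so we may assume $s\le1$. Put $b=\lfloor q(1-s/2)\rfloor$. Then $b\ge q/4$, and hence $e^{sb}\ge64\Delta$.

Form a single track with one segment of $b$ sites for each cell $Q_i$. For each color $v$, assign as many of these sites as possible to distinct particles in $Q_i$. This leaves $D_{v,i}=(b-X_v(Q_i))_+$ sites closed. These variables are independent, and

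$$\mathbb Ee^{sD_{v,i}}\le1+\exp\big(sb-q(1-e^{-s})\big)\le2,$$

because $1-e^{-s}\ge s-s^2/2$. Every $b$-section is an arrangement, so Proposition 1 with $K=b$ gives

$$\frac{\mathbb EW_H}n\ge1-\frac s2-\frac1q-\frac{\log4}{sq}-\frac{\log(2k)}{sn}\ge1-4s.$$

*Part 2:* The count is at most the size of one fixed channel, and it vanishes unless the other $k-1$ channels are nonempty. ∎

### The critical density for chains

**Definition 4.** Let $X_1,X_2,\dots$ be independent Poisson processes of intensity $\rho$ in $\mathbb R^d$, and put $x_0=0$. Let $\rho_c$ be the infimum of the intensities for which, with positive probability, there are $x_j\in X_j$ with $|x_j-x_{j-1}|\le1$ for all $j\ge1$.

**Theorem 6.** For $d\ge2$ we have $1/\omega_d\le\rho_c<\infty$, and the following hold.

*Part 1:* If $\rho<\rho_c$, then $\theta_k(\rho)$ decays exponentially in $k$.

*Part 2:* If $\rho>\rho_c$, then $\inf_k\theta_k(\rho)>0$.

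*Part 3:* At every density, the expected number of full chains returned by Mode II is at most $n(1-e^{-\omega_d\rho})^{k-1}$.

**Proof.** For $0<\delta\le\tau$, call $(z,j)\in\mathbb Z^d\times\mathbb N$ open if $X_j$ meets $\delta z+[0,\delta)^d$. Sites are open independently with probability $p(\rho)=1-e^{-\rho\delta^d}$. Allow the steps $(z,1)$ with $\delta|z|\le\tau$. They generate $\mathbb Z^{d+1}$, so (C) applies. A chain with threshold $\tau-\delta\sqrt d$ gives an open path, and an open path gives a chain with threshold $\tau+\delta\sqrt d$.

*Part 1:* Choose $\rho'>\rho$ and a small $\delta$ with $\rho'(1+2\delta\sqrt d)^d<\rho_c$. Take $\tau=1+\delta\sqrt d$. By scaling, the lattice model does not percolate at intensity $\rho'$. Thus $p(\rho)<p(\rho')\le p_c$. By (C), the probability that a given particle of the first channel starts a chain through $k$ channels decays exponentially in $k$. This probability bounds $\theta_k(\rho)$.

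*Part 2:* Choose $\rho'<\rho''<\rho$ and a small $\delta$ with $\rho'(1-2\delta\sqrt d)^d>\rho_c$. Take $\tau=1-\delta\sqrt d$. The lattice model percolates at intensity $\rho'$, so $p(\rho'')>p_c$. Let $\varepsilon$ be the constant in (C) at $p(\rho'')$.

Put $A=\{0,\dots,m-1\}^d\times\{0\}$. At intensity $\rho$, consider the paths of open sites through layers $1,\dots,k$ that begin one step from $A$. Let $T$ be the maximal number of such paths that are vertex-disjoint. By Menger's theorem, some set of $T$ open sites meets all such paths.

Now close every open site independently with probability $\beta=1-p(\rho'')/p(\rho)$. The resulting configuration has parameter $p(\rho'')$. With conditional probability $\beta^T$ the whole separating set is closed, and then no infinite open path starts in $A$. By Jensen's inequality and (C),

$$\beta^{\mathbb ET}\le\mathbb E\beta^T\le e^{-\varepsilon m^d}.$$

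The $T$ paths give disjoint chains with threshold 1 inside a cube of side $\delta m+2k$. Letting $m\to\infty$ yields

$$\theta_k(\rho)\ge\frac{\varepsilon}{\rho\,\delta^d\log(1/\beta)},$$

and the right-hand side does not depend on $k$.

*Part 3:* Mode II matches each pair of consecutive channels using those two channels only. Its chains through the first $j$ channels are therefore independent of $X_{j+1}$. Each can be continued only if $X_{j+1}$ meets the unit ball around its endpoint, which has conditional probability at most $1-e^{-\omega_d\rho}$. Induction on $j$ gives the claim.

Finally, the expected number of chains of length $j$ from the origin is $(\omega_d\rho)^j$, so $\rho_c\ge1/\omega_d$. Paths have maximum degree at most 2, so Theorem 4 gives $\inf_k\theta_k(\rho)>0$ for large $\rho$. By Part 1, $\rho_c<\infty$. ∎
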